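\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\smy}{\mathrm{sum}}
\newcommand{\rec}{\mathrm{rec}}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large Empirical Bayes Estimates for Normal Means under Informative Stopping
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Empirical Bayes methods for normal means with unequal sample sizes allow the sample size to depend either on the unknown mean or on the accumulating data. We study the problem in which it depends on both, in an unknown way. Sample means and nominal variances are then not enough: any procedure based on them that attains the group-linear oracle risk in the usual heteroscedastic model is worse than no shrinkage under some stopping rule. The order of the observations within each sample supplies what is missing. We prove that it identifies the whole posterior distribution, and we construct an estimator whose risk converges, for every square integrable prior and every stopping rule, to that of an oracle who knows both. We then determine the cost of this generality. For regular designs, the minimax regret against the conditionally linear oracle with $\beta$-smooth coefficients has exact order $n^{-2\beta/(2\beta+3)}$. Against the nonlinear Bayes rule given the sample mean and variance, we find the minimax regret up to logarithmic factors for every degree of smoothness in each argument.
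\end{abstract}

\section{Introduction}

Let $\theta_1,\dots,\theta_n$ be unknown means, and suppose that the $i$-th is observed through the process of cumulative sums
\begin{equation}\label{eq:model}
S_i(t)=\theta_it+W_i(t),\qquad 0\le t\le T_i,
\end{equation}
where $W_i$ is a standard Brownian motion and $T_i$ is the sample size. The units are drawn independently from a population $P$, and an estimator is judged by
\[
R_n(\widehat\theta,P)=\frac1n\sum_{i=1}^n\E(\widehat\theta_i-\theta_i)^2 .
\]
Write $X_i=S_i(T_i)/T_i$ for the sample mean and $V_i=1/T_i$ for its nominal variance. If the sample size is unrelated to the noise, we have the heteroscedastic normal model
\begin{equation}\label{eq:hetero}
X_i\mid(\theta_i,V_i)\sim N(\theta_i,V_i).
\end{equation}

Many procedures for \eqref{eq:hetero} are derived from a prior under which $\theta_i$ is independent of $V_i$ \citep{xie,jiang}. \citet{wmbz} pointed out that this is often untenable; in baseball, for instance, better players get more at-bats. They treated the pairs $(X_i,V_i)$ as the data, and showed that a group-linear estimator attains the risk of the best rule that is linear in $X_i$ given $V_i$. When $\theta_i$ is a Lipschitz function of $V_i$, its excess risk is $O(n^{-2/3})$. Dependence between means and variances, or covariates, has since been treated by \citet{iw}, \citet{banerjee} and \citet{chen}. The last of these obtains the rate $n^{-2\beta/(2\beta+1)}$, up to logarithms, in a location-scale model with $\beta$-smooth coefficients.

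This work keeps the sample mean unbiased given the sample size. Yet the circumstances that tie $V_i$ to $\theta_i$ usually tie it to the noise as well. A manager knows something about a player's ability, but he also sees the hits, and he benches the unlucky along with the weak. The same is true of patients who leave a trial and of experiments that are ended early. The data analysis of \citet{wmbz} contains a hint that the order of outcomes matters. For non-pitchers their estimator loses to a competitor on the actual season (relative errors $.325$ and $.261$), and wins once each player's hits are permuted ($.175$ and $.219$). We take this only as motivation.

If the sample size depends on the data alone, the stopping rule cancels from the likelihood. \citet{agt} use this to prove that nonparametric maximum likelihood with a common prior remains valid in adaptive experiments. The cancellation fails as soon as the person who stops has information about $\theta_i$ that the analyst lacks. So each of the two theories excludes the mechanism that the other one treats.

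We allow both mechanisms at once, and ask whether the Bayes rule can still be learned. From the pairs $(X_i,V_i)$ it cannot (Proposition~\ref{prop:summary}). From the ordered observations it always can: the joint law of a mean and its data is identified, and one estimator attains the Bayes risk for every population (Theorem~\ref{thm:universal}). Learning the rule is, however, an ill-posed problem, and Theorem~\ref{thm:rates} gives its minimax rates. In the Lipschitz case $n^{-2/3}$ is replaced by $n^{-2/5}$.

Dropout that depends on a random effect is commonly handled by parametric models \citep{wu,little}. \citet{sasaki} obtains nonparametric identification with dynamic selection under Markov and rank conditions. Closest in spirit is \citet{bdg}, who characterize the moment conditions for common parameters and average effects that survive unrestricted feedback and heterogeneity in discrete-time panels. Our starting point, the identity of \citet{wald}, is a moment condition of this kind. We show that such conditions determine the posterior in \eqref{eq:model}, and that they can be used at the optimal rate.

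Section~\ref{sec:problem} defines the populations and the oracles. Section~\ref{sec:bayes} treats identification and consistency, and Section~\ref{sec:rates} treats rates. Section~\ref{sec:example} works out an example with two looks at the data. The proofs are collected in the appendix.

\section{An Empirical Bayes Problem for Stopped Samples}\label{sec:problem}

A \emph{population} consists of a filtration $(\mathcal F_t)$, an $\mathcal F_0$-measurable $\theta$ with $\E\theta^2<\infty$, an $(\mathcal F_t)$-Brownian motion $W$, and an $(\mathcal F_t)$-stopping time $T$ with $0<T<\infty$. The decision to stop may use $\theta$, the past data and any private information. It may not use future noise. With $S(t)=\theta t+W(t)$, the analyst sees the \emph{record}
\[
Z=\big(T,\ (S(t))_{t\le T}\big),
\]
and we call $(X,V)=(S(T)/T,\,1/T)$ its \emph{summary}.

A population is \emph{parameter-driven} if $(\theta,T)$ is independent of $W$; this gives \eqref{eq:hetero}. It is \emph{outcome-driven} if the decision to stop uses only the past of $S$ and independent randomization.

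Discrete samples are included. If $N(\theta,1)$ observations arrive one at a time until a stopping time, joining their partial sums by independent Brownian bridges produces \eqref{eq:model}. The bridges carry no information about $\theta$, and averaging an estimator over them does not increase its risk.

There are three natural oracles. Let $\delta_\lin=a(T)+b(T)S(T)$ be the best predictor of $\theta$ that is linear in $X$ given $V$; this is the benchmark of \citet{wmbz}. Let
\[
\delta_\smy=\E(\theta\mid X,V),\qquad \delta_\rec=\E(\theta\mid Z).
\]
Their risks satisfy
\[
\E(X-\theta)^2\ \ge\ r_\lin\ \ge\ r_\smy\ \ge\ r_\rec .
\]
Since the units are independent, no estimator has risk below $r_\rec$.

Under \eqref{eq:hetero}, the law of the summary determines all three oracles. The next result shows that a procedure relying on this can do harm.

\begin{proposition}\label{prop:summary}
There are a parameter-driven population $P_0$ and an outcome-driven population $P_1$, with $T\in\{1,2\}$ and the same law of $(X,V)$, for which the following holds. If $\widehat\theta$ depends only on $(X_i,V_i)_{i\le n}$ and $\limsup_nR_n(\widehat\theta,P_0)\le r_\lin(P_0)$, then
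\[
\liminf_nR_n(\widehat\theta,P_1)>\E_{P_1}(X-\theta)^2 .
\]
\end{proposition}

\section{Attaining the Bayes Risk}\label{sec:bayes}

To regress $\theta$ on a function $g$ of the record we need the cross moment $\E\theta g$. The following form of Wald's identity provides it when $g$ is accumulated over time. Throughout, $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:wald}
Let $H(t)$ be a vector-valued, progressively measurable functional of the path $S$, vanishing after a fixed time, with $\E\int_0^T|H|^2dt<\infty$. Put
\[
g=\int_0^TH(t)\,dt,\qquad g^\sharp=\int_0^TH(t)\,dS(t).
\]
For every population, $\E(g^\sharp-\theta g\mid\theta)=0$ and $\E|g^\sharp-\theta g|^2=\E\int_0^T|H|^2dt$.
\end{lemma}

\noindent\emph{Remarks:}
\begin{enumerate}
\item The lemma follows from $g^\sharp-\theta g=\int_0^TH\,dW$ and the It\^o isometry. Both $g$ and $g^\sharp$ are functions of the record. One version of $g^\sharp$ serves all populations, because on bounded intervals the law of $S$ is equivalent to Wiener measure.
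\item Taking $H=1_{[0,t]}$ gives $\E S(T\wedge t)=\E\theta(T\wedge t)$. If $T$ has density $f_T$, it follows that for almost every $t$
\[
\E(\theta\mid T=t)\,f_T(t)=-\frac{d^2}{dt^2}\,\E S(T\wedge t).
\]
This replaces the formula $\E(\theta\mid V)=\E(X\mid V)$ of model \eqref{eq:hetero}. The units that leave are seen through the change in drift of those that stay.
\end{enumerate}

For $0\le a<b\le a+1$ and an event $A$ determined by $(S(u))_{u\le a}$, the lemma applies to
\begin{equation}\label{eq:simple}
g=1_{A\cap\{T>a\}}\,(T\wedge b-a),\qquad g^\sharp=1_{A\cap\{T>a\}}\,\{S(T\wedge b)-S(a)\}.
\end{equation}
Enumerate the pairs \eqref{eq:simple} in which $a,b$ are rational and $A$ is a finite, possibly empty, intersection of events $\{S(u)\le z\}$ with $u\le a$ and $u,z$ rational.

\begin{definition}[Series Estimator for Stopped Samples]\label{def:series}
Let $d=\lfloor n^{1/4}\rfloor$, and let the vectors $\mathbf g,\mathbf g^\sharp$ collect the first $d$ pairs. Let $\widehat c$ minimize
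\[
\frac1n\sum_{i=1}^n\Big[\{c\cdot\mathbf g(Z_i)\}^2-2c\cdot\mathbf g^\sharp(Z_i)\Big]
\]
over $|c|\le d$, and set $\widehat\theta_i=\widehat c\cdot\mathbf g(Z_i)$.
\end{definition}

\begin{theorem}\label{thm:universal}
\begin{enumerate}
\item Two populations with the same law of $Z$ have the same joint law of $(\theta,Z)$.
\item For every population $P$, the estimator of Definition~\ref{def:series} satisfies $R_n(\widehat\theta,P)\to r_\rec(P)$.
\end{enumerate}
\end{theorem}

\noindent\emph{Remarks on the theorem:}
\begin{enumerate}
\item There is no smoothness, positivity or Markov assumption. Discrete looks, deterministic boundaries and unbounded sample sizes are all allowed. By the first part, the distribution of the data determines how much of the association between $X$ and $V$ is due to $\theta$ and how much to noise.
\item The proof of the second part uses only that $W$ is a continuous martingale whose increments over unit intervals have bounded second moments. The volatility may be unknown and may depend on $\theta$.
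\end{enumerate}

\section{Group-polynomial Methods and the Minimax Regret}\label{sec:rates}

From now on $1\le T\le K$ for a fixed $K>1$, and we regard $\delta_\lin$ and $\delta_\smy$ as functions of $(t,s)=(T,S(T))$. Let $f_t$ be the density of $\theta t+W(t)$. We call a population \emph{regular} if $\E e^{|\theta|/M}\le M$ and $(T,S(T))$ has a density $f$ with
\begin{equation}\label{eq:regular}
M^{-1}f_t(s)\le f(t,s)\le Mf_t(s),\qquad 1\le t\le K,\ s\in\R .
\end{equation}
This plays the role of the usual bounds on a design density. Stopping may still depend on $\theta$ and on the whole path.

Let $\mathcal P_\lin(\beta)$ contain the regular populations for which, at every $t_0$, each of the coefficients $a,b$ of $\delta_\lin$ differs from a polynomial of degree at most $m=\lceil\beta\rceil$ by at most $M|t-t_0|^\beta$. Let $\mathcal P_\smy(\alpha,\beta)$ contain those for which, at every $(t_0,s_0)$, the rule $\delta_\smy$ differs from a polynomial of degree at most $m=\lceil\alpha\vee\beta\rceil$ by at most
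\begin{equation}\label{eq:smooth}
M(1+|s|)\big(|t-t_0|^\beta+|s-s_0|^\alpha\big).
\end{equation}

Like \citet{wmbz}, we fit a separate rule in each group of similar units. Our groups overlap smoothly. Given bandwidths $h$ and $\ell$, let $t_k=1+kh$ run through $[1,K]$ and let $l$ run through $\mathbb Z$. With local coordinates $x=(t-t_k)/h$ and $y=s/\ell-l$, put
\[
\omega_k(t)=\frac{e^{-|x|}}{\sum_{k'}e^{-|(t\vee1)-t_{k'}|/h}},\qquad
\widetilde\omega_l(s)=\frac{e^{-|y|}}{\sum_{l'}e^{-|s/\ell-l'|}} .
\]
A \emph{group} is a weight $w(t,s)$ together with a vector of regressors $\Psi(t,s)$. We use one of two families:
\[
\begin{array}{lll}
\text{linear groups }(\ell=1):& w=\omega_k(t),&\Psi=(x^a,\ x^as)_{0\le a\le m};\\[2pt]
\text{nonlinear groups}:& w=\omega_k(t)\widetilde\omega_l(s),&\Psi=(x^ay^b)_{a+b\le m}.
\end{array}
\]
In each family the weights sum to one on $[1,K]\times\R$. Without arguments, $w$ and $\Psi$ are evaluated at $(T,S(T))$.

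Weighted least squares requires $\E\theta\Phi(T)$, where $\Phi(t)=(w\Psi)(t,S(t))$ for $t\ge0$ and $\Phi(t)=0$ for $t<0$. Lemma~\ref{lem:wald} does not apply, since $\Phi$ is as rough as Brownian motion. It does apply to moving averages of $\Phi$. For a constant $\eta\in(0,1)$ set
\[
L=\log^2n,\qquad J=\lceil\log_2n\rceil,\qquad \tau_j=4^{-j}\eta^2\min(h,\ell^2/L^2),\quad 0\le j\le J,
\]
and
\[
\Phi_j=\frac1{\tau_j}\int_{T-\tau_j}^T\Phi(t)\,dt,\qquad
\Phi_j^\sharp=\int_0^T\frac{\Phi(t)-\Phi(t-\tau_j)}{\tau_j}\,dS(t).
\]
The $\Phi_j$ act as lagged instruments, in the manner of \citet{ah}.

A long lag leaves a bias, and a short lag has a large variance. But the bias is present only when the last stretch of the record carries information about $\theta$, and in that case the same stretch can be used to win back the loss. The estimator below adds a correction for this purpose, in which the noisiest coefficients multiply the smallest regressors. Leaving a class of rules in order to compete with it is a familiar device in aggregation \citep{audibert}.

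Let $\Gamma$ be the observable event that $|S(t)-S(u)|\le L\sqrt{\tau_j}$ whenever $0\le u\le t\le T$, $t-u\le\tau_j$ and $0\le j\le J$.

\begin{definition}[Corrected Group-polynomial Estimator]\label{def:group}
Fix $\gamma>0$ and divide the units into three parts of nearly equal size. For the units of each part, let $\widehat\E_1$ and $\widehat\E_2$ denote averages over the other two parts. In each group let $\widehat\mu=\widehat\E_1w$, let $\widehat c$ minimize $|\widehat\E_1\{\Phi_0^\sharp-\Phi_0(c\cdot\Psi)\}|$ over $|c|\le L^2$, and put $\widehat p_j=\widehat\E_2\{\Phi_j^\sharp-\Phi_j(\widehat c\cdot\Psi)\}$. The rule of the group is
\begin{equation}\label{eq:rule}
\widehat\delta=\widehat c\cdot\Psi+\frac{\gamma\,1_\Gamma}{\widehat\mu\,w}\sum_{j=1}^J(\widehat p_j-\widehat p_{j-1})\cdot(\Phi_J-\Phi_{j-1}),
\end{equation}
except that $\widehat\delta=0$ if $\widehat\mu<L/n$, and for nonlinear groups with $|l\ell|>L$. The estimate $\widehat\theta_i$ is the sum of $w\widehat\delta$ over the groups, evaluated at $Z_i$.
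\end{definition}

\begin{theorem}\label{thm:rates}
Let $\alpha,\beta>0$, and let $M$ be large enough in terms of $K,\alpha,\beta$. There are constants $c,C>0$ such that the following hold for all large $n$, the infima being over all estimators based on $Z_1,\dots,Z_n$.
\begin{enumerate}
\item For the conditionally linear oracle,
\[
c\,n^{-\frac{2\beta}{2\beta+3}}\le\inf_{\widehat\theta}\sup_{P\in\mathcal P_\lin(\beta)}\big\{R_n(\widehat\theta,P)-r_\lin(P)\big\}\le C\,n^{-\frac{2\beta}{2\beta+3}} .
\]
\item For the Bayes rule given $(X,V)$, with $\nu=\frac1\alpha+\frac1\beta+2\max\big(\frac2\alpha,\frac1\beta\big)$,
\[
c\,n^{-\frac2{2+\nu}}\le\inf_{\widehat\theta}\sup_{P\in\mathcal P_\smy(\alpha,\beta)}\big\{R_n(\widehat\theta,P)-r_\smy(P)\big\}\le n^{-\frac2{2+\nu}}(\log n)^C .
\]
\end{enumerate}
The upper bounds are attained by Definition~\ref{def:group}, with linear and nonlinear groups respectively, with $\gamma,\eta$ depending only on $K,M,\alpha,\beta$, and with
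\begin{equation}\label{eq:bandwidth}
\rho=n^{-1/(2+\nu)},\qquad h=\rho^{1/\beta},\qquad \ell=\rho^{1/\alpha}.
\end{equation}
In the first part, \eqref{eq:bandwidth} is read with $\nu=3/\beta$ and $\ell=1$.
\end{theorem}

\noindent\emph{Remarks on the theorem:}
\begin{enumerate}
\item Ordinary nonparametric regression would give $\nu=1/\alpha+1/\beta$. The additional term is the cost of one derivative in time or two in space, whichever is larger. Up to logarithms, a group of size $h\times\ell$ contributes $(h^{-2}+\ell^{-4})/n$ to the regret, where under direct observation it would contribute $1/n$.
\item In every population used for the lower bounds, $\theta$ is standard normal and $T$ is uniform on $[1,K]$. Knowing the prior and the law of the sample size therefore does not improve the exponents. Letting $\beta\downarrow0$ shows that no polynomial rate holds uniformly in Theorem~\ref{thm:universal}, for any estimator.
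\item No smoothness is assumed for $\delta_\rec$, which may depend on arbitrarily fine features of the path.
\end{enumerate}

\section{An Example with Two Looks}\label{sec:example}

Let $\phi_v$ be the $N(0,v)$ density. Fix $A>0$, put $B=A/(1+A)$ and $v_0=B(3+B)/4$, and take $p>0$ with $p^2A\le v_0$.

Under $P_1$, let $\theta\sim N(0,A)$. Sampling stops at $T=1$ with probability $p\,\phi_1(S(1))/\phi_{1+A}(S(1))$, and otherwise at $T=2$. This probability is at most one because $v_0\le B$. The rule is a form of stopping for futility: experiments whose first result is near zero tend to be abandoned.

Under $P_0$, let $(\theta,T)$ be independent of $W$. It equals $(0,1)$ with probability $p$, and on $\{T=2\}$ the mean has subdensity $\phi_A-p\,\phi_{v_0}$. This is nonnegative because $p^2A\le v_0\le A$. Here the abandoned experiments are known in advance to have no effect.

The summaries have the same law. On $\{T=1\}$ the subdensity of $X$ is $p\,\phi_1$ in both populations. Under $P_1$, given $S(1)$, the variable $S(2)/2$ is normal with mean $(1+B)S(1)/2$ and variance $(1+B)/4$. Among abandoned experiments it would thus have been $N(0,v_0+1/2)$. So on $\{T=2\}$ the subdensity of $X$ is
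\begin{equation}\label{eq:f2}
f_*=\phi_{A+1/2}-p\,\phi_{v_0+1/2},
\end{equation}
as it is under $P_0$.

Take $A=24$ and $p=1/6$. In the group $\{T=1\}$ the variance of $X$ equals its nominal variance, so the group-linear estimator shrinks this group to zero in the limit. That is correct under $P_0$, whereas under $P_1$ the posterior mean is $0.96X$. Direct calculation gives these limiting risks under $P_1$:
\begin{center}
\begin{tabular}{ccc}
\hline\hline
Group-linear & Sample mean & Definition~\ref{def:series}\\
\hline
$0.722$ & $0.579$ & $0.568$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and Directions for Further Work}

When sample sizes respond both to the means and to the data, empirical Bayes estimation remains possible without a model for either dependence. It requires keeping the order of the observations, and it is slower by a factor that can be determined. Three questions are left open.
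\begin{enumerate}
\item The power of $\log n$ in the second part of Theorem~\ref{thm:rates} is not determined, and Definition~\ref{def:group} is tuned with knowledge of the class. An adaptive version would be needed in practice.
\item Discrete looks and deterministic boundaries violate \eqref{eq:regular}. They are covered by Theorem~\ref{thm:universal}, but their minimax rates may be different.
\item Binary observations, such as at-bats, fit \eqref{eq:model} only approximately. It would be useful to know how the unavoidable regret then depends on the number of observations per unit.
\end{enumerate}

\appendix
\section*{Appendix: Proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:summary}}]
Use Section~\ref{sec:example} with $p=A^{-3/4}$ and $A$ large. For functions of the summaries put $\|\xi\|^2=n^{-1}\sum_i\E\xi_i^2$, which is the same under both populations. With $\delta_j=\E_{P_j}(\theta\mid X,V)$ applied to each unit,
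\[
R_n(\widehat\theta,P_j)=r_\smy(P_j)+\|\widehat\theta-\delta_j\|^2,\qquad j=0,1 .
\]
We have $\delta_1=AX/(A+V)$, and $\delta_0=0$ on $\{T=1\}$. Hence $\|X-\delta_1\|=O(A^{-1/2})$ and $\|\delta_0-\delta_1\|\ge B\sqrt p=BA^{-3/8}$.

On $\{T=2\}$, Tweedie's formula gives $\delta_0=X+f_*'(X)/\{2f_*(X)\}$. For large $A$, \eqref{eq:f2} gives $f_*\ge\phi_{A+1/2}/2$. The rule $X1_{\{T=2\}}$ is conditionally linear, so
\[
r_\lin(P_0)-r_\smy(P_0)\le\frac14\int\frac{(f_*')^2}{f_*}=O(A^{-1}+p^2A^{1/2})=O(A^{-1}).
\]
The hypothesis therefore implies $\limsup_n\|\widehat\theta-\delta_0\|=O(A^{-1/2})$, with an absolute constant. Thus $\liminf_n\|\widehat\theta-\delta_1\|\ge BA^{-3/8}-O(A^{-1/2})$, which exceeds $\|X-\delta_1\|$ for a large fixed $A$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:universal}}]
We first prove a completeness property. Let $a_0\ge0$ be rational. Suppose that $\xi$ is an integrable function of $Z$, vanishing on $\{T\le a_0\}$, and that $\E\xi g=0$ for all the enumerated $g$ with $a\ge a_0$. We claim that $\xi=0$.

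Dividing by $b-a$ and letting $b\downarrow a$ gives $\E\xi1_{A\cap\{T>a\}}=0$. The events $A\cap\{T>a\}$ are closed under intersection and include $\{T>a_0\}$. On that event, the $\sigma$-field they generate makes $T$ measurable, and also $S(u)1_{\{u<T\}}$ for every rational $u$. By continuity of the path it makes the whole record measurable. The $\pi$-$\lambda$ theorem proves the claim.

\emph{Part 1.} Fix a rational $a_0>0$ and an integer $N$, and let $B=\{T>a_0,\ |S(a_0)|\le N\}$. The probability of $B$ given $\theta$ has Gaussian decay in $\theta$, so $\E e^{|\theta|}1_B<\infty$. Put $m_k=\E(\theta^k1_B\mid Z)$. For $a\ge a_0$ the variable $\theta^k1_{A\cap B\cap\{T>a\}}$ is square integrable and $\mathcal F_a$-measurable. It is therefore orthogonal to $W(T\wedge b)-W(T\wedge a)$, which means that
\[
\E\,m_{k+1}\,g=\E\,m_k\,g^\sharp .
\]
Now take two populations with the same law of $Z$. They share $m_0=1_B$. If they share $m_k$, the claim applied to the difference of their functions $m_{k+1}$ shows that they share $m_{k+1}$. On $B$ the two posterior distributions thus have the same moments. They also have a finite exponential moment, so they coincide. Countably many events $B$ cover the sample space.

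\emph{Part 2.} Let $\bar e=n^{-1}\sum_i\{\mathbf g^\sharp(Z_i)-\theta_i\mathbf g(Z_i)\}$. By Lemma~\ref{lem:wald}, $\E\bar e=0$ and $\E|\bar e|^2\le d/n$. The criterion in Definition~\ref{def:series} equals
\[
\frac1n\sum_i\{c\cdot\mathbf g(Z_i)-\theta_i\}^2-\frac1n\sum_i\theta_i^2-2c\cdot\bar e .
\]
Comparing $\widehat c$ with a fixed $c$ and taking expectations gives
\[
R_n(\widehat\theta,P)\le r_\rec+\min_{|c|\le d}\E(c\cdot\mathbf g-\delta_\rec)^2+2d\sqrt{d/n}.
\]
The last term is at most $2n^{-1/8}$. By the claim with $a_0=0$, the enumerated functions span a dense subspace of $L^2(\sigma(Z))$, so the middle term tends to zero.
\end{proof}

In the rest of the appendix $h,\ell$ are given by \eqref{eq:bandwidth} and $n$ is large. Constants depend only on $K,M,\alpha,\beta$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$, uniformly over groups and regular populations. In the next two lemmas the population is regular, and nonlinear groups have $|l\ell|\le L$. We write $\mu=\E w$ and $G=\E w\Psi\Psi^{\top}$. Note that $0<w\le1\le|\Psi|$.

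\begin{lemma}[Moments within each group]\label{lem:design}
If $\mu\ge1/n$, then
\[
G\succeq\frac{\mu}{C_1}I,\qquad \E w|\Psi|^4\le C\mu,\qquad \int_0^K\E(w|\Psi|^2)(t,S(t))\,dt\le C\mu .
\]
\end{lemma}

\begin{proof}
The weight is comparable to $e^{-|x|}$ for linear groups and to $e^{-|x|-|y|}$ for nonlinear groups. At least one of the ranges $0\le x\le1$ and $-1\le x\le0$ corresponds to times in $[1,K]$.

Consider a linear group. By \eqref{eq:regular} the density of $T$ lies between $1/M$ and $M$, so $\mu\asymp h$. Given $T=t$, the density of $S(T)$ is within a factor $M^2$ of $f_t$. Since $f_t$ has variance at least one and bounded fourth moment, $\E\{(a+bS(T))^2\mid T\}\ge c(a^2+b^2)$ and $\E\{S(T)^4\mid T\}\le C$. Also $\E S(t)^2\le C$ for $t\le K$. Integrating in $x$ gives the three bounds, because the monomials are linearly independent on an interval.

For a nonlinear group we first bound the variation of $f_t$. Reweighting by a decreasing function of $(s-\theta t)^2$ lowers the mean of that variable, so
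\[
\E\{W(t)^2\mid S(t)=s\}\le\E(s-\theta t)^2\le C(1+s^2).
\]
Differentiating $f_t(s)=\E\phi_t(s-\theta t)$ then gives, for $1/2\le t\le K$,
\[
|\partial_s\log f_t(s)|\le C(1+|s|),\qquad|\partial_t\log f_t(s)|\le C(1+s^2).
\]
On the box $|x|,|y|\le L$, the function $\log f_t(s)$ therefore varies by $O(L^2\ell+L^3h)=o(1)$. Outside the box $w|\Psi|^4$ is negligible. Put $\mu_0=h\ell f_{t_k}(l\ell)$. By \eqref{eq:regular}, $G\succeq c\mu_0I$. Moreover $\mu$ and the two other integrals are at most $C\mu_0$ plus a negligible term. Since $\mu\ge1/n$ and $\mu$ is a diagonal entry of $G$, we get $\mu\asymp\mu_0$, and the lemma follows.
\end{proof}

\begin{lemma}[Risk within each group]\label{lem:group}
The constants $\gamma$ and $\eta$ can be chosen so that, for a unit independent of the two training parts,
\[
\E w(\theta-\widehat\delta)^2\le\min_c\E w(\theta-c\cdot\Psi)^2+\frac Cn\Big(\frac1{h^2}+\frac{L^6}{\ell^4}\Big).
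\]
\end{lemma}

\begin{proof}
\emph{Step 1: moving averages.} The event $\{|\theta|>L/2\}$ has negligible probability. So does $\Gamma^c$, by the Gaussian maximal inequality and a union bound over polynomially many intervals. The variables $\theta$, $\Psi$, $\sup_{t\le K}|\Phi(t)|$ and $\Phi_j^\sharp$ have moments of each order bounded by powers of $n$. By the Cauchy--Schwarz inequality, these two events contribute negligibly to the moments below.

The function $\log w$ is Lipschitz in $(t/h,s/\ell)$, and the span of the entries of $\Psi$ is invariant under translation. Hence, for $|t-u|\le h$ and $|s-s'|\le\ell$,
\[
|(w\Psi)(u,s')-(w\Psi)(t,s)|\le C\Big(\frac{|t-u|}h+\frac{|s-s'|}\ell\Big)(w|\Psi|)(t,s).
\]
Put $\eta_j=2^{-j}\eta$ and $N_j=1/h+L/(\ell\sqrt{\tau_j})$, so that $\tau_jN_j\le2\eta_j$. On $\Gamma$ we obtain
\begin{equation}\label{eq:track}
|\Phi_j-w\Psi|\le C\eta_j\,w|\Psi|,
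\end{equation}
with $C$ independent of $\eta$. We also obtain
\[
\tau_j^{-1}|\Phi(t)-\Phi(t-\tau_j)|\le CN_j\,(w|\Psi|)(t,S(t)),\qquad\tau_j\le t\le T .
\]
Times $t<\tau_j$ contribute negligibly, since there $w\le Ce^{-1/(2h)}$.

If $\mu\ge1/n$, Lemmas~\ref{lem:wald} and~\ref{lem:design} now give
\[
\E|\Phi_j^\sharp-\theta\Phi_j|^2\le C\mu N_j^2,\qquad\E|\theta\Phi_j|^2\le C\mu L^2,\qquad\E|\Phi_j|^2|\Psi|^2\le C\mu .
\]
Let $p_j(c)=\E\Phi_j(\theta-c\cdot\Psi)$. By Lemma~\ref{lem:wald} this is the mean of $\Phi_j^\sharp-\Phi_j(c\cdot\Psi)$. That expression is affine in $c$, and $L^2\le1/h\le N_j$. Consequently, for $k=1,2$,
\begin{equation}\label{eq:noise}
\E\sup_{|c|\le L^2}\big|\widehat\E_k\{\Phi_j^\sharp-\Phi_j(c\cdot\Psi)\}-p_j(c)\big|^2\le C\mu N_j^2/n .
\end{equation}

\emph{Step 2: the mass of the group.} By Chernoff's inequality, outside an event of negligible probability determined by the first training part, one of the following holds:
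\begin{itemize}
\item[(i)] $\widehat\mu<L/n$ and $\mu\le2L/n$;
\item[(ii)] $\widehat\mu\ge L/n$ and $\mu/2\le\widehat\mu\le2\mu$.
\end{itemize}
By \eqref{eq:rule} and \eqref{eq:track}, the risk given the first part is always bounded by a power of $n$. The exceptional event may thus be ignored. In case (i), $\widehat\delta=0$, and $\E w\theta^2$ is at most $2L^3/n$ plus a negligible term. It remains to treat case (ii), which can occur only if $\mu\ge1/n$.

\emph{Step 3: the preliminary fit.} By \eqref{eq:track} and Lemma~\ref{lem:design}, the matrix $\E\Phi_0\Psi^\top$ differs from $G$ by at most $C\eta\mu$ in norm. For small $\eta$ its inverse therefore has norm at most $C/\mu$. Since $|\E\Phi_0\theta|\le CL\mu$, the equation $p_0(c)=0$ has a solution with $|c|\le CL\le L^2$. Comparing $\widehat c$ with this solution shows that $|p_0(\widehat c)|$ is at most twice the supremum of the errors in \eqref{eq:noise}. Hence
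\begin{equation}\label{eq:pilot}
\E|p_0(\widehat c)|^2\le C\mu N_0^2/n .
\end{equation}

Now condition on the first part, and write
\[
r=\theta-\widehat c\cdot\Psi,\qquad p=\E w\Psi r,\qquad p_j=p_j(\widehat c),\qquad q_j=p_j-p_{j-1}.
\]
The least squares minimum is $\E wr^2-p^\top G^{-1}p$. Therefore
\begin{equation}\label{eq:oracle}
\E wr^2-\min_c\E w(\theta-c\cdot\Psi)^2\le\frac{3C_1}\mu\big(|p_0|^2+|p_J-p_0|^2+|p-p_J|^2\big).
\end{equation}
By \eqref{eq:track}, $|p-p_J|\le CL^2\mu/n$. Only the middle term in \eqref{eq:oracle} can be large, and the correction will cancel it.

\emph{Step 4: the correction.} Take $\gamma=6C_1$ and put $\lambda=\gamma/\widehat\mu$, so that $3C_1/\mu\le\lambda\le2\gamma/\mu$. Let $u$ be the second term in \eqref{eq:rule}. The vector $\widehat q_j=\widehat p_j-\widehat p_{j-1}$ has mean $q_j$ and is independent of the new unit. Up to a negligible error caused by $1_\Gamma$,
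\begin{equation}\label{eq:gain}
2\E wru=2\lambda\sum_{j=1}^Jq_j\cdot(q_j+\dots+q_J)=\lambda|p_J-p_0|^2+\lambda\sum_{j=1}^J|q_j|^2 .
\end{equation}
By \eqref{eq:track}, $|u|\le C\lambda|\Psi|\sum_j\eta_j|\widehat q_j|$. Split $\widehat q_j$ into its mean and its error. Apply the Cauchy--Schwarz inequality to the means, and Minkowski's inequality with \eqref{eq:noise} to the errors. This gives
\begin{equation}\label{eq:cost}
\E wu^2\le C_2\lambda^2\mu\,\eta^2\sum_{j=1}^J|q_j|^2+\frac{C\lambda^2\mu^2}n\Big(\sum_{j=1}^J\eta_jN_j\Big)^2,
\end{equation}
where $C_2$ does not depend on $\eta$. Choose $\eta$ so small that also $2\gamma C_2\eta^2\le1$. The first term of \eqref{eq:cost} is then at most the last term of \eqref{eq:gain}.

Expanding $\E w(r-u)^2$ and using \eqref{eq:oracle}--\eqref{eq:cost}, we find that the conditional excess risk is at most
\[
\frac{3C_1|p_0|^2}\mu+\frac{CL^4}{n^2}+\frac Cn\Big(\sum_{j=1}^J\eta_jN_j\Big)^2 .
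\]
Since $J^2\le CL$, both $N_0^2$ and $(\sum_j\eta_jN_j)^2$ are at most
\[
C\Big(\frac1{h^2}+\frac{L^3}{\ell^2\min(h,\ell^2/L^2)}\Big)\le C\Big(\frac1{h^2}+\frac{L^6}{\ell^4}\Big).
\]
Averaging over the first part and using \eqref{eq:pilot} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Theorem~\ref{thm:rates}}]
The weights sum to one, so by convexity the risk for each unit is at most the sum of $\E w(\theta-\widehat\delta)^2$ over the groups. Let $\delta=\delta_\lin$ for linear groups and $\delta=\delta_\smy$ for nonlinear groups. In both cases $\theta-\delta$ is orthogonal to $w(\delta-c\cdot\Psi)$. Hence
\[
\E w(\theta-c\cdot\Psi)^2=\E w(\theta-\delta)^2+\E w(\delta-c\cdot\Psi)^2,
\]
and the first terms on the right add up to the oracle risk.

There are $O(1/h)$ linear groups. In each, the approximating polynomials at $t_k$ make the second term $O(h^{2\beta+1})$. By Lemma~\ref{lem:group} the regret is at most
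\[
Ch^{2\beta}+\frac C{nh}\big(h^{-2}+L^6\big)\le Cn^{-2\beta/(2\beta+3)} .
\]

The nonlinear groups with $|l\ell|>L$ contribute negligibly in total. Indeed, their total weight is negligible when $|S(T)|\le L/2$, and the opposite event has negligible probability. There are $O(L/(h\ell))$ other groups. In each, \eqref{eq:smooth} on the box $|x|,|y|\le L$ bounds the second term by $L^C\rho^2\mu$, and the complement of the box contributes negligibly. The regret is thus at most
\[
L^C\Big\{\rho^2+\frac{h^{-2}+\ell^{-4}}{nh\ell}\Big\}\le L^C\{\rho^2+2n^{-1}\rho^{-\nu}\}=3L^C\rho^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds in Theorem~\ref{thm:rates}}]
We use a hypercube of populations, as in \citet{assouad}. An estimator that sees the records may outperform $\delta_\smy$, so the usual reduction to estimating the oracle is not available. We compare both the estimator and the oracle with a fixed rule instead.

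\emph{Step 1: the populations.} Under the reference population $Q$, let $\theta\sim N(0,1)$ and let $T$ be uniform on $[1,K]$, independently of $(\theta,W)$. Put
\[
\zeta(t)=S(t)/(1+t),\qquad U(t)=\sin\{\theta-\zeta(t)\}.
\]
The variable $\theta-\zeta(t)$ is $N(0,v)$ with $v=1/(1+t)$, and is independent of the path up to time $t$. Given that path, $U(t)$ has mean zero and $\{\theta-\zeta(t)\}U(t)$ has mean $b_0(t)=ve^{-v/2}$.

Fix $1<K_0<K_1<K$ and a smooth probability density $\pi$ supported in $(K_1,K)$. Fix a smooth $\chi:\R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For $\iota=(k,l)$ define
\[
\varphi_\iota(t,s)=\chi\{(t-1)/h-4k\}\,\chi(s/\ell-4l),
\]
where $k,l\ge0$ are integers with $1+4(k+1)h\le K_0$ and $4l\ell\le1$. For the first part of the theorem, omit $l$ and the second factor. The supports are disjoint.

Let $\tau=\min(h,C_0\ell^2)$, with a large absolute constant $C_0$, and let $\kappa\in(0,1)$ be a small constant. For a vector of signs $\sigma=(\sigma_\iota)$ put
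\[
F=\kappa\rho\sum_\iota\sigma_\iota\varphi_\iota,\qquad
\varepsilon(t)=F(t,S(t))-F(t-\tau,S(t-\tau)),\qquad
\Xi=\int_1^{K_0}\varepsilon(t)U(t)\,dt,
\]
and
\[
\Lambda(t)=1+\varepsilon(t)U(t)-\pi(t)\,\Xi,\qquad 1\le t\le K .
\]
The process $\varepsilon$ vanishes after $K_0$. The process $\Lambda$ is adapted to $(\theta,W)$, lies in $[1/2,3/2]$, and has integral $K-1$. Let $T$ be the first time at which $\int_1^t\Lambda$ reaches an independent uniform variable on $[0,K-1]$, included in $\mathcal F_0$. This defines a population $P_\sigma$, under which $(\theta,W,T)$ has density $\Lambda(T)$ relative to $Q$. It is regular when $M$ is large.

The density of the record relative to $Q$ is
\begin{equation}\label{eq:lik}
1-\pi(T)\,\E_Q(\Xi\mid Z).
\end{equation}
In particular it equals one on $\{T\le K_0\}$. The difference $\Delta_\sigma=\E_\sigma(\theta\mid Z)-\zeta(T)$ is
\begin{equation}\label{eq:delta}
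\Delta_\sigma=b_0(T)\varepsilon(T)\quad(T\le K_0),\qquad
\Delta_\sigma=-\frac{\pi(T)\,\E_Q[\{\theta-\zeta(T)\}\Xi\mid Z]}{1-\pi(T)\,\E_Q(\Xi\mid Z)}\quad(T>K_0).
\end{equation}
So the signs change the posterior means of the units that stop early, but are visible only in the records of those that stop late.

\emph{Step 2: smoothness.} For $t\le K_0$, \eqref{eq:lik} and \eqref{eq:delta} give $\delta_\smy(t,s)=s/(1+t)+b_0(t)\bar F(t,s)$. Here, with $N$ standard normal,
\[
\bar F(t,s)=F(t,s)-\E F(t-\tau,Y),\qquad Y=(1-\tau/t)s+\sqrt{\tau(1-\tau/t)}\,N .
\]
We claim that $e(t,s)=\delta(t,s)-s/(1+t)$, for the relevant oracle $\delta$, satisfies
\begin{equation}\label{eq:deriv}
|\partial_t^a\partial_s^be|\le C\rho\,h^{-a}\ell^{-b},\qquad a+b\le m .
\end{equation}
Since $e=0$ for $K_0\le t\le K_1$, we may check early and late times separately.

In the first part, $\bar F=F(t)-F(t-h)$ does not involve $s$. At early times $\delta_\lin=\delta_\smy$, and \eqref{eq:deriv} is immediate. At late times, the $Q$-expectations of $\Xi$ times $1$, $\theta$, $S(t)$, $S(t)^2$ and $\theta S(t)$ are polynomials in $t$ with coefficients $O(\rho)$. The intercept and slope of $e$ therefore have derivatives $O(\rho)$. In this part \eqref{eq:deriv} is understood for those two functions, with $b=0$.

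In the second part, only $|Y|\le2$ contributes to $\bar F$. There the $t$-derivatives of $Y$ are $O(\ell(1+|N|))$, because $\tau\le C_0\ell^2$. The chain rule gives \eqref{eq:deriv} at early times. At late times $e=-\pi A_1/(1-\pi A_0)$, where
\[
A_i(t,s)=\E_Q[\{\theta-\zeta(t)\}^i\,\Xi\mid S(t)=s].
\]
Given $(\theta,S(K_0))$, the variable $\Xi$ is independent of $S(t)$. Given $S(t)=s$, that pair has a normal law which is nondegenerate uniformly in $t\in[K_1,K]$. Differentiating its density bounds each derivative of $A_i$ by $C(1+|s|)^C\,\E_Q\{\Xi^2\mid S(t)=s\}^{1/2}$. Also
\[
\E_Q\{\Xi^2\mid S(t)=s\}\le C\rho^2\sup_{1\le u\le K_0}Q\{|S(u)|\le2\mid S(t)=s\}\le C\rho^2e^{-cs^2}.
\]
This proves \eqref{eq:deriv}.

Given $(t_0,s_0)$, retain the Taylor terms of $e$ with $a/\beta+b/\alpha<1$, and put $z=\max\{|t-t_0|^\beta,|s-s_0|^\alpha\}/\rho$. A term of order $(a,b)$ is at most $C\rho z^{a/\beta+b/\alpha}$. If $z\le1$, the omitted terms and the remainder are $O(\rho z)$. If $z>1$, the retained terms and $e$ itself are $O(\rho z)$. The function $s/(1+t)$ also satisfies \eqref{eq:smooth}, so $P_\sigma\in\mathcal P_\smy(\alpha,\beta)$ for large $M$. The same argument in the variable $t$ alone gives $P_\sigma\in\mathcal P_\lin(\beta)$ in the first part.

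\emph{Step 3: the gain of the oracle.} At a point where some $\varphi_\iota$ equals one, $|\bar F|\ge\kappa\rho/2$. Indeed, if $\tau=h$, then $t-\tau$ lies in a gap between the time supports. If $\tau=C_0\ell^2$, then $Y$ has standard deviation at least $\ell\sqrt{C_0/2}$. For large $C_0$ it then falls in $\bigcup_l(4l\ell,(4l+1)\ell)$ with probability at most $1/2$.

The probability that $(T,S(T))$ is such a point is bounded below. The rule $\zeta(T)+b_0(T)\bar F(T,S(T))$ is available to the oracle. Its risk $r(P_\sigma)$, which is $r_\lin$ or $r_\smy$, therefore satisfies
\begin{equation}\label{eq:oraclegain}
r(P_\sigma)\le\E_\sigma\{\theta-\zeta(T)\}^2-\E_Q(b_0\bar F)^2\le\E_\sigma\{\theta-\zeta(T)\}^2-c_1\kappa^2\rho^2,
\end{equation}
with $c_1>0$ independent of $\kappa$.

\emph{Step 4: information about the signs.} Let $D(t)=\int_{t-\tau}^tF(u,S(u))\,du$. Then $D'=\varepsilon$ and $D(1)=D(K_0)=0$, so $\Xi=-\int_1^{K_0}D\,dU$. By It\^o's formula, $U$ has diffusion coefficient at most one and drift at most $1+|\theta-\zeta(t)|$ in absolute value. The latter bound is independent of $D(t)$. Hence
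\begin{equation}\label{eq:xi}
\E_Q\Xi^2\le C\int\E_QD(t)^2dt\le C\tau^2\int\E_QF(u,S(u))^2du .
\end{equation}
In particular $\E_Q\Xi^2\le C\kappa^2\rho^2\tau^2$.

The variable $\Xi$ is linear in $F$, so \eqref{eq:xi} also applies to the difference caused by changing one sign. By \eqref{eq:lik}, the $\chi^2$-divergence between the corresponding laws of one record is at most
\[
C\kappa^2\rho^2\tau^2h\ell\le C\kappa^2\rho^{2+\nu}=C\kappa^2/n .
\]
By Pinsker's inequality, the laws of $n-1$ records are within $C\kappa$ in total variation.

Give the signs the uniform prior, fix a unit $i$, and let $\bar\sigma_\iota$ be the posterior mean of $\sigma_\iota$ given the other records. The quantity $\E|\bar\sigma_\iota|$ is the total variation distance between the two mixtures with $\sigma_\iota=\pm1$. By convexity,
\begin{equation}\label{eq:signs}
\E\bar\sigma_\iota^2\le\E|\bar\sigma_\iota|\le C\kappa .
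\end{equation}

\emph{Step 5: the gain of an estimator.} Under this prior, put $\bar\Delta=\E\{\Delta_\sigma(Z_i)\mid Z_1,\dots,Z_n\}$. The posterior mean of $\theta_i$ is $\zeta_i(T_i)+\bar\Delta$, so every estimator satisfies
\begin{equation}\label{eq:estgain}
\E(\widehat\theta_i-\theta_i)^2\ge\E\{\theta_i-\zeta_i(T_i)\}^2-\E\bar\Delta^2 .
\end{equation}
By Jensen's inequality, \eqref{eq:delta} and \eqref{eq:xi}, the event $\{T_i>K_0\}$ contributes at most $C\kappa^2\rho^2\tau^2$ to $\E\bar\Delta^2$.

On $\{T_i\le K_0\}$ the likelihood \eqref{eq:lik} is free of $\sigma$. Given this event, $Z_i$ is thus independent of the signs and the other records, whose joint law is unchanged. It follows that
\[
\bar\Delta=\kappa\rho\,b_0(T_i)\sum_\iota\bar\sigma_\iota\big\{\varphi_\iota(T_i,S_i(T_i))-\varphi_\iota(T_i-\tau,S_i(T_i-\tau))\big\}.
\]
The supports are disjoint, so by \eqref{eq:signs} this event contributes at most $4\kappa^2\rho^2\max_\iota\E\bar\sigma_\iota^2\le C\kappa^3\rho^2$.

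Combining \eqref{eq:oraclegain} and \eqref{eq:estgain} and averaging over $i$, we conclude that
\[
\max_\sigma\big\{R_n(\widehat\theta,P_\sigma)-r(P_\sigma)\big\}\ge\kappa^2\rho^2\,(c_1-C\kappa-C\tau^2),
\]
where $C$ does not depend on $\kappa$. For a small fixed $\kappa$ and large $n$ this is at least $c\rho^2$, which is the asserted bound in both parts.
\end{proof}

\end{document}
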